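\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newcommand{\gf}{{\sf g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\huge The Gaussian Wiretap Channel with a Randomly Coded Interferer:
Secrecy Capacity and the Need for Structure}
\author{Claude}
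\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interferer that does not know a confidential message can protect it by
sending words from a public codebook. This paper determines how much protection
a random codebook gives in the Gaussian wiretap channel with a helping
interferer (WTC-HI). The transmitter knows the codebook, but not the word sent,
and may use any code. For a codebook of any positive rate, with i.i.d.\ entries
of any finite-variance law, the secrecy capacity is shown to converge almost
surely to a single-letter expression as the codeword length grows. This holds
for all positive gains and powers. For Gaussian codebooks the limit is explicit,
also with several layers or interferers. If the cross gains satisfy $a\le1$ or
$ab\le1$, then no transmitter facing a random Gaussian codebook improves on the
rate of Tang, Liu, Spasojevi\'c and Poor with power control and time sharing.
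With unlimited power, such codebooks allow exactly
$\frac12\log\max\{1/a,b,ab,1/(ab)\}$. Two further results show that the
interferer needs structure. For an explicit range of gains and large interferer
power, all i.i.d.\ ensembles stay bounded away from the secrecy capacity of the
WTC-HI. For an arbitrary interferer, a positive secure degree of freedom
requires unusually large Fourier coefficients.
\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless signal reaches every nearby receiver, and it arrives there added to
all other signals in the air. The first fact lets an eavesdropper listen, and
the second lets a friendly terminal get in its way. Tang, Liu, Spasojevi\'c and
Poor \cite{Tang08,Tang11} studied this effect in the \emph{wiretap channel with a
helping interferer} (WTC-HI), an extension of the wiretap channel
\cite{Wyner,CK}. Their interferer sends a word from a random Gaussian codebook.
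Its rate decides which of the two receivers can decode and remove it.

The secrecy rate of \cite{Tang08} saturates as the powers grow. Lattice and
integer constellations were later found to give unbounded rates \cite{He,Xie},
and this is often read as saying that interference must be structured. However,
these results compare one achievable rate with another. They do not say what a
transmitter can do if it inspects the interferer's random codebook and designs
its own code to match. It might, for example, build its codewords from sums and
differences of the interferer's. Nor do they say whether structure is needed
beyond a good choice of the letter distribution.

In this paper, we answer both questions. For a long codebook with i.i.d.\
entries of any finite-variance law, we find the secrecy capacity over all
transmitter codes in single-letter form (Theorem~\ref{th:main}). For any fixed
number of Gaussian codebooks we show that Gaussian signaling with artificial
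noise is optimal (Theorem~\ref{th:gauss}), and we find the exact
power-unconstrained rate (Theorem~\ref{th:limit}). We then use the single-letter
form to show that, for a range of gains and large interferer power, no i.i.d.\
ensemble reaches the secrecy capacity of the WTC-HI (Theorem~\ref{th:gap}).
Finally, we bound the secrecy rate for an arbitrary interferer in terms of its
characteristic function (Theorem~\ref{th:fourier}). We do not determine the
capacity at finite powers when both terminals are unrestricted.

Earlier work on helpers includes cooperative jamming \cite{Tekin}, noise
forwarding \cite{Lai}, and their combination with channel prefixing
\cite{Tang11,Koyluoglu}. The artificial noise in Theorem~\ref{th:gauss} is an
instance of prefixing, and the new part of that theorem is the converse. The
high-power behavior of the unrestricted problem is studied in
\cite{He,Xie,Fritschek,Chen}. The closest converses concern interference networks
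without secrecy in which all senders draw their codebooks independently
\cite{Baccelli,Bandemer}. There the output entropy is a minimum over the sets of
decoded interferers. Soft covering \cite{Cuff} likewise treats a channel that is
fixed before the codebook is drawn. We need entropy estimates that hold for all
transmitted signals at once. The idea behind ours comes from finite groups, where
a random set has small Fourier bias \cite{Alon} and adding such a set masks every
source of enough entropy \cite{Dodis}. Theorem~\ref{th:fourier} is related in a
similar way to the sumset bounds for sets of large Fourier dimension
\cite{Mattila}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the
capacity results, and Section~\ref{sec:structure} the results on structure.
Section~\ref{sec:numerical} gives examples and Section~\ref{sec:conclusions}
concludes. The proofs are in the appendices.

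\section{System Model}\label{sec:model}

The intended receiver and the eavesdropper of the WTC-HI observe
\begin{equation}\label{wtchi}
Y_1=X+\sqrt b\,X_2+Z_1,\qquad Y_2=\sqrt a\,X+X_2+Z_2 .
\end{equation}
Here $X$ and $X_2$ are the independent inputs of the transmitter and the
interferer, $a,b>0$, and the noises are white Gaussian with unit variance. We also
use the form with $K$ interfering signals,
\begin{equation}\label{general}
Y_j=\alpha_{j0}X+\sum_{k=1}^K\alpha_{jk}C_k+Z_j,\qquad j=1,2,
\end{equation}
with nonzero real gains. It describes $K$ interferers, or one interferer that
adds $K$ layers. Logarithms are natural and $\gf(x)=\frac12\log(1+x)$. Bold
symbols refer to blocks of length $n$, and $Z$, $\bZ$, $\bG_k$ are independent
standard Gaussian variables and vectors. The least concave majorant of a function
$F$ on $[0,\infty)$ is $\widehat F$.

A codebook is a list of $M$ vectors in $\RR^n$. In each block, $\bC_k$ is drawn
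uniformly from the $k$th codebook, independently of everything else. All
terminals know the codebooks, denoted together by $\cC$. Neither the transmitter
nor the receivers are told which words are drawn. The transmitter encodes a
uniform message over any number of blocks with any stochastic encoder of average
power at most $P_1$. A rate is achievable if the error probability and the leaked
information per symbol can both be made arbitrarily small. The supremum of the
achievable rates is $C_s(\cC,P_1)$. The \emph{secrecy capacity of the WTC-HI} is
the corresponding supremum when the interferer may send any random sequence of
average power at most $P_2$.

For fixed $\cC$ the channel is memoryless from block to block. The theorem of
Csisz\'ar and K\"orner \cite{CK}, with an average cost constraint (see
\cite{Sreekumar}) and the usual quantization, gives
\begin{equation}\label{ck}
C_s(\cC,P_1)=\widehat{F_{\cC}}(P_1),\qquad
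F_{\cC}(P)=\frac1n\sup_{(V,\bX):\,\E\|\bX\|^2\le nP}
\bigl[I(V;\bY_1)-I(V;\bY_2)\bigr].
\end{equation}
The supremum is unchanged if $V$ is restricted to finitely many values. By Fano's
inequality, upper bounds on \eqref{ck} also apply to codes that occupy a single
long block.

We use only one property of random codebooks. Let $Q$ be a law on $\RR$ with
finite variance, let $R>0$, and let $\bS$ have i.i.d.\ entries of law $Q$. A
sequence of codebooks, indexed by $n$, is \emph{$(Q,R)$-flat} if
\begin{equation}\label{flat}
\log M\le nR+o(n)\quad\text{and}\quad
\sup_{\xi\in\RR^n}e^{-\|\xi\|^2/(2n)}
\bigl|\E e^{i\xi\cdot\bC}-\E e^{i\xi\cdot\bS}\bigr|\le e^{-nR/2+o(n)} .
\end{equation}

\begin{proposition}\label{pr:flat}
Codebooks with $M=\lceil e^{nR}\rceil$ words and i.i.d.\ entries of law $Q$ are
almost surely $(Q,R)$-flat.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
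\end{IEEEproof}

\section{Secrecy Capacity with a Random Codebook}\label{sec:results}

\subsection{Arbitrary Input Law}

Let $U\to V\to X$ be a Markov chain, let $S\sim Q$ be independent of it, and let
$Y_1,Y_2$ be given by \eqref{wtchi} with $X_2=S$. Put
\begin{equation}\label{gamma}
\Gamma_j=\operatorname{median}\bigl\{I(V;Y_j|U),\ I(V,S;Y_j|U)-R,\
I(V;Y_j|S,U)\bigr\}.
\end{equation}
The three terms correspond to treating the interference as noise, decoding it
jointly, and removing it first.

\begin{theorem}\label{th:main}
Let $a,b,P_1>0$ and let $\cC_n$ be a $(Q,R)$-flat sequence. Then, for the channel
\eqref{wtchi},
\begin{equation}\label{main}
\lim_{n\to\infty}C_s(\cC_n,P_1)=\widehat F(P_1),\qquad
F(P)=\sup_{U\to V\to X,\ \E X^2\le P}(\Gamma_1-\Gamma_2).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:capacity}.
\end{IEEEproof}

\begin{remark}
No ordering between the two receivers is assumed. The limit is approached by
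input distributions in \eqref{ck} that depend on the codebook only through $Q$ and
$R$. Thus the transmitter cannot align its signal with a flat codebook any better
than with the law $Q$.
\end{remark}

\subsection{Gaussian Codebooks and Power Control}

Let the $k$th codebook in \eqref{general} have rate $R_k>0$ and law $\cN(0,q_k)$,
$q_k\ge0$. For $D\subseteq\{1,\dots,K\}$ write $R(D)=\sum_{k\in D}R_k$, and put
\begin{equation}\label{psi}
\psi_j(p)=\min_D\Bigl\{\gf\Bigl(\alpha_{j0}^2p+\sum_{k\notin D}\alpha_{jk}^2q_k\Bigr)
+R(D)\Bigr\},\qquad \psi=\psi_1-\psi_2 .
\end{equation}

\begin{theorem}\label{th:gauss}
Let $K$ be fixed and let the $k$th sequence of codebooks be
$(\cN(0,q_k),R_k)$-flat for each $k$. Then, for $P_1>0$,
\begin{equation}\label{gauss}
\lim_{n\to\infty}C_s(\cC_n,P_1)=\widehat{F_G}(P_1),\qquad
F_G(P)=\max_{0\le N\le p\le P}\bigl[\psi(p)-\psi(N)\bigr].
\end{equation}
\end{theorem}
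\begin{IEEEproof}
See Appendix~\ref{app:capacity}.
\end{IEEEproof}

Here $p$ is the transmit power and $N$ is the part of it spent on Gaussian noise.
We next optimize the rate of a single codebook in \eqref{wtchi}. The rate of
\cite[Theorem~1]{Tang08} can be written as
\begin{align}
R_T(P_1,P_2)=\max\Bigl\{0,\ &\gf(P_1)-\gf(aP_1),\
\gf\bigl(\tfrac{P_1}{1+bP_2}\bigr)-\gf\bigl(\tfrac{aP_1}{1+P_2}\bigr),\notag\\
&\min\bigl[\gf(P_1+bP_2)-\gf(aP_1+P_2),\
\gf(P_1)-\gf\bigl(\tfrac{aP_1}{1+P_2}\bigr)\bigr]\Bigr\}.\label{tang}
\end{align}

\begin{proposition}\label{pr:rate}
For the channel \eqref{wtchi} and one Gaussian codebook of variance $P_2$, let
$R^\ast(P_1,P_2)$ be the supremum of $\psi(P_1)-\psi(N)$ over $R>0$ and
$0\le N\le P_1$. If
\begin{equation}\label{region}
1<a<1+P_2\quad\text{and}\quad\frac{1+P_1}{1+aP_1}<b<1+P_1,
\end{equation}
then
\begin{equation}\label{new}
R^\ast(P_1,P_2)=\frac12\log
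\frac{a(1+P_1)(1+P_1+bP_2)}{(1+P_1+(a-1)b)(1+aP_1+P_2)}>R_T(P_1,P_2).
\end{equation}
Otherwise $R^\ast(P_1,P_2)=R_T(P_1,P_2)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:power}.
\end{IEEEproof}

Power control and time sharing give the least concave majorant of $R^\ast$ in the
two powers. This majorant is nonnegative and concave on the quadrant, hence
nondecreasing. It therefore bounds \eqref{gauss} for every Gaussian codebook of
variance at most $P_2$. Condition \eqref{region} implies $a>1$ and $ab>1$. So when
$a\le1$ or $ab\le1$, no transmitter code can improve on the scheme of
\cite{Tang08} with time sharing, as long as the interferer keeps a random Gaussian
codebook.

\subsection{Power-unconstrained Secrecy Rate}

Let $\gamma_{\max}$ and $\gamma_{\min}$ be the largest and the smallest of the
ratios $\gamma_k=\alpha_{1k}^2/\alpha_{2k}^2$, $0\le k\le K$.

\begin{theorem}\label{th:limit}
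The supremum of the limit \eqref{gauss} over $P_1$, the variances $q_k$ and the
rates $R_k$ is
\[
\frac12\log\frac{\gamma_{\max}}{\min\{1,\gamma_{\min}\}} .
\]
For the channel \eqref{wtchi}, with any fixed number of random Gaussian layers at
the interferer, it equals
\begin{equation}\label{limit}
\tfrac12\log\max\{1/a,\ b,\ ab,\ 1/(ab)\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:power}.
\end{IEEEproof}

The achievable limit in \cite[Theorem~2]{Tang08} is
$\frac12\log\max\{1,1/a,b,1/(ab)\}$. It is thus exact for random Gaussian codebooks
unless $a>1$ and $ab>1$, in which case the exact value is $\frac12\log(ab)$.

\section{The Need for Structure}\label{sec:structure}

\subsection{A Gap for Every Input Law}

Theorem~\ref{th:main} includes discrete laws $Q$, such as the integer
constellations of \cite{He,Xie}. Even these do not suffice.

\begin{theorem}\label{th:gap}
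Let $P_1>0$, $b\le1$ and $ab\ge2(1+P_1)^2/P_1$. There is a $\delta>0$ such that the
limit \eqref{main} is at most $\gf(P_1)-2\delta$ for every finite-variance law $Q$
and every $R>0$, while the secrecy capacity of the WTC-HI is at least
$\gf(P_1)-\delta$ for all sufficiently large $P_2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

The proof does not give a numerical value of $\delta$.

\subsection{A Fourier-Type Upper Bound}

Now let the interferer send independent copies of an arbitrary random vector
$\bX_2\in\RR^n$. Formula \eqref{ck} still applies. Put
$\varphi(\xi)=\E e^{i\xi\cdot\bX_2}$ and $I(t)=I(\bX_2;\bX_2+\sqrt t\,\bZ)$, with
$I(\infty)=0$. Informally, $e^{I(t)}$ counts the words that can be told apart at
noise level $t$, and an average of that many random phases has squared modulus
$e^{-I(t)}$. We measure the excess over this level by
\begin{equation}\label{delta}
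\Delta=\frac1n\sup_{\xi\in\RR^n}\Bigl\{\log|\varphi(\xi)|^2-\|\xi\|^2
+I\bigl(1+n/\|\xi\|^2\bigr)\Bigr\}\ \ge\ 0 .
\end{equation}

\begin{theorem}\label{th:fourier}
Let $n\ge1$ and $\E\|\bX_2\|^2\le nP_2$. For every $P_1$, any secrecy rate that is
achievable over \eqref{wtchi} with this interferer is at most
\begin{equation}\label{fourier}
2\Delta+\tfrac12|\log(ab)|+\tfrac12[\log b]^++5
+\frac4n\log\bigl(2+\log_2(1+P_2)\bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fourier}.
\end{IEEEproof}

Since $n$ may be the whole code length, the bound applies to every scheme for the
WTC-HI. A rate of $\frac d2\log P$ at $P_1=P_2=P$ forces
$\Delta\ge\frac d4\log P-O(\log\log P)$. White Gaussian jamming has $\Delta=0$,
because $I(t)\le nP_2/(2t)$. A lattice constellation can have large $\Delta$,
because $|\varphi|=1$ at all frequencies dual to the lattice.

\section{Numerical Examples}\label{sec:numerical}

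Take the symmetric channel of \cite{Tang08} with $a=b=1.5$ and both power limits
equal to $2$. The power control of \cite{Tang08} gives
$\frac12\log_2\frac65\approx0.132$ bit. Formula \eqref{new} with transmit power $1$
gives $\frac12\log_2\frac{40}{33}\approx0.139$ bit.

The difference is larger when $1/a<b<1$, where $R_T$ vanishes at all powers. For
$a=8$, $b=\frac12$, $P_1=2$ and $P_2=20$, formula \eqref{new} gives
$\frac12\log_2\frac{48}{37}\approx0.188$ bit. The power-unconstrained rate
\eqref{limit} is $1$ bit.

Finally, let $a=8$, $b=1$ and $P_1=1$. By Proposition~\ref{pr:rate}, $R^\ast(p,P_2)$
is bounded by the concave function $\frac12\log\frac{8(1+p)}{8+p}$ and tends to it
as $P_2\to\infty$. A random Gaussian codebook therefore allows at most
$\frac12\log_2\frac{16}9\approx0.415$ bit, whatever the transmitter does. By
Appendix~\ref{app:gap}, the secrecy capacity tends to $0.5$ bit as $P_2\to\infty$,
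and no choice of input laws approaches that value.

\section{Conclusions}\label{sec:conclusions}

We have found the secrecy capacity of the Gaussian WTC-HI when the interferer uses
a long random codebook and the transmitter is unrestricted. For Gaussian codebooks
the scheme of \cite{Tang08} is optimal once artificial noise and time sharing are
added. Larger rates require a different interferer, and for some channels a change
of its input law is not enough. The proofs use the additive form of the channel.
We do not know whether Theorem~\ref{th:main} extends to general discrete
memoryless channels.

\appendices

\section{The Entropy of the Received Signal}\label{app:entropy}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:flat}]
Let $\chi(\xi)$ be the difference of the characteristic functions in \eqref{flat}.
By Markov's inequality the average norm of the codewords is at most $n^3$, except
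with probability $O(n^{-5/2})$. In that case $\chi$ is $2n^3$-Lipschitz for large
$n$. The ball $\|\xi\|\le n^2$ has an $n^{-3}M^{-1/2}$-net with $e^{O(n^2)}$ points.
At each of them, Hoeffding's inequality gives
$\Pr[|\chi|>n^2M^{-1/2}]\le4e^{-n^4/4}$. By the Borel--Cantelli lemma, almost surely
$|\chi|\le(n^2+2)M^{-1/2}$ on the ball for all large $n$. Outside the ball the
Gaussian factor in \eqref{flat} is at most $e^{-n^3/2}$.
\end{IEEEproof}

For a random vector $\bA$ with density $p_{\bA}$, write
$\jmath(\bA)=-\log p_{\bA}(\bA)$, so that $h(\bA)=\E\jmath(\bA)$. Put $s=12\log n$.

\begin{lemma}\label{le:swap}
Let $\bA$ have density at most $1$, let $\Theta\le n^2$ be a random variable, and
let each of $\bB,\bB'$ be independent of $(\bA,\Theta)$. If the characteristic
functions of $\bB$ and $\bB'$ differ by at most $e^{-\rho/2}$ everywhere, then
\[
\Pr[\jmath(\bA+\bB)<\Theta-s-1]\le\Pr[\jmath(\bA)+\rho<\Theta]
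+\Pr[\jmath(\bA+\bB')<\Theta]+2n^{-4}.
\]
\end{lemma}
\begin{IEEEproof}
For $l=1,\dots,n^2$ let $E_l$ be the event that $\lfloor\Theta\rfloor=l$ and
$\jmath(\bA)+\rho\ge l$. The measure $\Pr[E_l,\bA\in\cdot\,]$ has a density
$f_l\le e^{\rho-l}$, so $\|f_l\|_2^2\le e^{\rho-l}$. The set
$T_l=\{p_{\bA+\bB}>e^{s-l}\}$ has volume $|T_l|\le e^{l-s}$. By Plancherel's theorem
and the Cauchy--Schwarz inequality,
\[
\Pr[E_l,\ \bA+\bB\in T_l]-\Pr[E_l,\ \bA+\bB'\in T_l]
\le e^{-\rho/2}\|f_l\|_2|T_l|^{1/2}\le e^{-s/2}.
\]
Also $\Pr[\bA+\bB'\in T_l,\ \jmath(\bA+\bB')\ge l]\le e^{-l}|T_l|\le e^{-s}$. Hence
\begin{equation}\label{level}
\Pr[E_l,\ \bA+\bB\in T_l]\le\Pr[E_l,\ \jmath(\bA+\bB')<\Theta]+2n^{-6}.
\end{equation}
Suppose that $\jmath(\bA+\bB)<\Theta-s-1$ and $\jmath(\bA)+\rho\ge\Theta$. Since
$\jmath(\bA+\bB)\ge0$, we have $l=\lfloor\Theta\rfloor\ge1$. Moreover $E_l$ occurs
and $\bA+\bB\in T_l$. Summing \eqref{level} over the disjoint events $E_l$ proves
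the lemma.
\end{IEEEproof}

We repeatedly use the following fact. If a vector has an independent white Gaussian
component whose variance is raised from $u$ to $u'$, then
\begin{equation}\label{noise}
0\le\text{(increase in entropy)}\le\tfrac n2\log(u'/u).
\end{equation}
The upper bound holds because $I(\bX;\bX+\sqrt u\,\bZ)$ is nonincreasing in $u$.

Assume that the $k$th sequence of codebooks is $(Q_k,R_k)$-flat. Let the $\bS_k$ be
independent, with i.i.d.\ entries of law $Q_k$. For $D\subseteq\{1,\dots,K\}$ define
the memoryless reference output
\[
\bY_j^D=\alpha_{j0}\bX+\sum_{k\notin D}\alpha_{jk}\bS_k+\bZ_j .
\]
For the rest of this appendix, fix a receiver and drop $j$. Let $n$ be so large that
$\sigma^2=1-\sum_{k\ge1}\alpha_k^2/n\ge\frac12$. Put
$\tilde\bC_k=\bC_k+\bG_k/\sqrt n$ and $\tilde\bS_k=\bS_k+\bG_k/\sqrt n$. We may write
\[
\bY=\alpha_0\bX+\sum_k\alpha_k\tilde\bC_k+\sigma\bZ,\qquad\text{and we put}\qquad
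\tilde\bY^D=\alpha_0\bX+\sum_{k\notin D}\alpha_k\tilde\bS_k+\sigma\bZ .
\]
By \eqref{flat}, the pair $\alpha_k\tilde\bC_k$, $\alpha_k\tilde\bS_k$ satisfies the
hypothesis of Lemma~\ref{le:swap} with some positive $\rho_k=nR_k-o(n)$. Below,
constants $c$ and terms $o(\cdot)$ do not depend on the law of $\bX$. By
\eqref{noise},
\begin{equation}\label{tilde}
0\le h(\bY^D)-h(\tilde\bY^D)\le c .
\end{equation}

\begin{lemma}\label{le:entropy}
There are $\epsilon_n\to0$ such that the following holds for all large $n$ and every
law of $\bX$ with $m=n+\E\|\bX\|^2<\infty$. With
$\ell_D(\bx)=\E[\jmath(\tilde\bY^D)\mid\bX=\bx]$,
\begin{align}
h(\bY)&\le\min_D\{h(\bY^D)+nR(D)\}+\epsilon_nm,\label{upper}\\
h(\bY)&\ge\E\min_D\{\ell_D(\bX)+nR(D)\}-\epsilon_nm.\label{lower}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Upper bound.} Fix $D$ and treat the codebooks one at a time. Let
$\bB=\alpha_k\tilde\bC_k$ and $\bB'=\alpha_k\tilde\bS_k$, and let $\bA$ be the sum of
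the other terms present at that stage. It contains $\sigma\bZ$, so its density is at
most $1$. Also $h(\bA)\le cm$, since each codebook adds at most the logarithm of its
size to the entropy. Put
\[
\imath=\jmath(\bA+\bB)-\jmath(\bA),\qquad
\imath'=\jmath(\bA+\bB')-\jmath(\bA),\qquad
\imath_0=\jmath(\bA+\alpha_k\bG_k/\sqrt n)-\jmath(\bA).
\]
Each of these satisfies $\E e^{-\imath}\le1$, so its negative part has mean at most
$1$. The density of $\bA+\bB$ is an average of $M_k$ terms, and keeping only the term
of the word sent gives $\imath\le\log M_k+\imath_0$. By \eqref{noise},
$\E\imath_0\le c$. Thus
\begin{equation}\label{remove}
\E\imath\le nR_k+o(n),\qquad\E(\imath-\rho_k)^+=o(n).
\end{equation}
For $0\le t\le\rho_k$, apply Lemma~\ref{le:swap} with $\bB,\bB'$ interchanged and
$\Theta=\min\{\jmath(\bA)+t,n^2\}$. The first term on its right side vanishes, and
$\Pr[\jmath(\bA)+\rho_k>n^2]\le cm/n^2$ by Markov's inequality. Hence
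\[
\Pr[\imath\ge t]\le\Pr[\imath'\ge t-s-1]+cm/n^2 .
\]
Integrating over $t\in[0,\rho_k]$ and using \eqref{remove}, we get
$\E\imath\le\E\imath'+s+2+cm/n+o(n)$. So replacing $\bB$ by $\bB'$ lowers the entropy
by at most $o(1)m$. By \eqref{remove}, deleting $\bB$ lowers it by at most
$nR_k+o(n)$. Delete the terms with $k\in D$ and replace the others. This leads to
$\tilde\bY^D$, and \eqref{tilde} gives \eqref{upper}.

\emph{Lower bound.} If a real variable $T$ has density $p\le1$, then
\begin{equation}\label{scalar}
\E\log^2p(T)\le8+3\E T^2 .
\end{equation}
Indeed, with $w(t)=\frac12e^{-|t|}$ we have
$0\le-\log p(T)=\log(w(T)/p(T))+|T|+\log2$, and the first term on the right exceeds
$u$ with probability at most $e^{-u}$.

The density of one coordinate of $\tilde\bY^D$, given any set of other coordinates,
is at most $1$. The chain rule and \eqref{scalar} give
$\E\jmath(\tilde\bY^D)^2\le cnm$. The Efron--Stein inequality \cite{BLM} states that a
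function $f$ of independent variables has $\operatorname{Var}f\le\sum_t\E(f-f_t)^2$
whenever $f_t$ does not depend on the $t$th variable. Given $\bX$, the coordinates of
$\tilde\bY^D$ are independent. Take $f=\jmath(\tilde\bY^D)$ and
$f_t=\jmath(\tilde\bY^D_{\setminus t})$, where coordinate $t$ is omitted. Then
\eqref{scalar} gives
\begin{equation}\label{variance}
\E\bigl(\jmath(\tilde\bY^D)-\ell_D(\bX)\bigr)^2
\le\sum_t\E\log^2p\bigl(\tilde Y^D_t\mid\tilde\bY^D_{\setminus t}\bigr)\le cm .
\end{equation}

Let $\lambda=\min_D\{\ell_D(\bX)+\rho(D)\}$, where $\rho(D)=\sum_{k\in D}\rho_k$. Then
$0\le\lambda\le\ell_\emptyset(\bX)$, so $\E\lambda^2\le cnm$. Put
$\Theta=\min\{\lambda,n^2\}-n^{3/4}$, a function of $\bX$. Apply Lemma~\ref{le:swap} to
the first codebook, then to the second codebook in both resulting terms, and so on,
shifting $\Theta$ by constants. The event $E=\{\jmath(\bY)<\Theta-K(s+1)\}$ then
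satisfies
\[
\Pr[E]\le\sum_D\Pr[\jmath(\tilde\bY^D)+\rho(D)<\Theta]+2^{K+1}n^{-4}\le cm\,n^{-3/2},
\]
where the last step is Chebyshev's inequality with \eqref{variance}. Since
$\jmath(\bY)\ge0$,
\[
h(\bY)\ge\E\lambda-\E(\lambda-n^2)^+-\E[\lambda1_E]-n^{3/4}-K(s+1).
\]
The second term is at most $\E\lambda^2/n^2\le cm/n$. The third is at most
$cm\,n^{-1/4}$ by the Cauchy--Schwarz inequality. As $\rho(D)=nR(D)-o(n)$, this proves
\eqref{lower}.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:gauss}}\label{app:capacity}

For side information $W$ about the input, define at length one and at length $n$
\[
H_j(W)=\min_D\{h(Y_j^D|W)+R(D)\},\qquad
\bH_j(W)=\min_D\{h(\bY_j^D|W)+nR(D)\}.
\]
We write $\bH_j$ when there is no conditioning. In a chain $U\to V\to X$ we may
include $U$ in $V$. If $D$ attains $H_j(U)$ and $D'$ attains $H_j(V)$, then
\begin{equation}\label{between}
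I(V;Y_j^D|U)\le H_j(U)-H_j(V)\le I(V;Y_j^{D'}|U).
\end{equation}
The same holds at length $n$.

For $K=1$ write $A_j=Y_j^{\{1\}}$ and $B_j=Y_j^\emptyset=A_j+\alpha_{j1}S$. Put
$x=I(S;B_j|U)$ and $y=I(S;B_j|V)\ge x$. Then
\[
H_j(U)-H_j(V)=I(V;A_j|U)+\min\{R,x\}-\min\{R,y\},
\]
and $I(V,S;B_j|U)=I(V;A_j|U)+x=I(V;B_j|U)+y$. The cases $R\le x$, $x\le R\le y$ and
$R\ge y$ give the three terms of \eqref{gamma}. Hence
\begin{equation}\label{median}
\Gamma_j=H_j(U)-H_j(V),\qquad I(V;B_j|U)\le\Gamma_j\le I(V;A_j|U).
\end{equation}
For general $K$ we define $\Gamma_j$ by the first identity in \eqref{median}, and $F$ as
in \eqref{main}.

\subsection{Achievability}

Take $n$ i.i.d.\ copies of $(U,V,X)$ with $\E X^2\le P$, and let $W$ be $U$ or $V$.
Apply Lemma~\ref{le:entropy} to the law of $\bX$ given $W^n$, and average. By
\eqref{upper}, $h(\bY_j|W^n)\le nH_j(W)+o(n)$. The conditional law is a product, so
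$\ell_D(\bX)$ is a sum of $n$ i.i.d.\ functions of $(W_t,X_t)$. By \eqref{scalar} their
second moments are bounded uniformly in $n$. By \eqref{tilde} the sum has mean
$nh(Y_j^D|W)-O(1)$. Exchanging the minimum and the expectation in \eqref{lower} thus
costs $O(\sqrt n)$, and $h(\bY_j|W^n)=nH_j(W)+o(n)$. Therefore
\[
I(V^n;\bY_1|U^n)-I(V^n;\bY_2|U^n)=n(\Gamma_1-\Gamma_2)+o(n).
\]
By \eqref{ck} and Jensen's inequality, $\liminf C_s(\cC_n,P)\ge F(P)$. A lower limit of
concave functions is concave, so $\liminf C_s(\cC_n,P_1)\ge\widehat F(P_1)$.

For Gaussian laws take $U$ constant, $V\sim\cN(0,p-N)$ and $X=V+\sqrt N Z$. Then
$\Gamma_1-\Gamma_2=\psi(p)-\psi(N)$, so $F\ge F_G$.

\subsection{Removing the Codebooks from the Converse}

For a pair $(V,\bX)$ with $V$ finite, put
\[
\Phi(V,\bX)=\bH_1-\bH_1(V)-\bH_2+\bH_2(V).
\]
This involves only the memoryless reference channels. Let $F^\circ=F$ in
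Theorem~\ref{th:main} and $F^\circ=F_G$ in Theorem~\ref{th:gauss}. The next two
subsections prove that
\begin{equation}\label{goal}
\Phi(V,\bX)\le nF^\circ(P)\quad\text{whenever}\quad\E\|\bX\|^2\le nP .
\end{equation}
We first show that this suffices.

Fix $(V,\bX)$ as in \eqref{ck}. Let $D_2(\bX)$ attain the minimum in \eqref{lower} for
receiver 2 and the law of $\bX$. Let $D_1(V,\bX)$ attain it for receiver 1 and the law of
$\bX$ given $V$. The label $J=(D_1,D_2)$ takes at most $4^K$ values, with probabilities
$\pi_i$, and is independent of the interference and the noise. A superscript $(i)$ will
denote evaluation under the law of $(V,\bX)$ given $J=i$.

Cross entropy is at least entropy, so $\E[\ell_D(\bX)|J=i]\ge h(\tilde\bY_2^D|J=i)$. The
same holds for receiver 1 given each value of $V$. With $\eta=o(n)(1+P)$, \eqref{lower}
and \eqref{tilde} give
\[
h(\bY_2)\ge\sum_i\pi_i\bH_2^{(i)}-\eta,\qquad
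h(\bY_1|V)\ge\sum_i\pi_i\bH_1^{(i)}(V)-\eta .
\]
Conditioning on $J$ lowers an entropy by at most $K\log4$. Applying \eqref{upper} given
$J$, and given $(V,J)$, we get
\[
h(\bY_1)\le\sum_i\pi_i\bH_1^{(i)}+\eta,\qquad
h(\bY_2|V)\le\sum_i\pi_i\bH_2^{(i)}(V)+\eta .
\]
Combine the four bounds, use \eqref{goal} for each $i$, and apply Jensen's inequality to
the conditional powers. This gives
\[
F_{\cC_n}(P)\le\widehat{F^\circ}(P)+o(1)(1+P),
\]
with $o(1)$ independent of $P$. The right side is concave, so it also bounds
$C_s(\cC_n,P)$, as required.

\subsection{Proof of \eqref{goal} for One Codebook with an Arbitrary Law}

Only the marginal channels matter, so we give the two receivers independent noises and
independent copies of $\bS$. Let $O_1\in\{A_1,B_1\}$ be the output that attains $\bH_1(V)$,
and let $O_2\in\{A_2,B_2\}$ be the output that attains $\bH_2$. Put $r(A_j)=R$ and
$r(B_j)=0$. Then
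\begin{align}
\Phi\le{}&\min_{O\in\{B_1,O_1\}}\bigl[h(\bO)-h(\bO_2)+nr(O)-nr(O_2)\bigr]\notag\\
&+\min_{O\in\{O_2,A_2\}}\bigl[h(\bO|V)-h(\bO_1|V)+nr(O)-nr(O_1)\bigr].\label{four}
\end{align}
Let $\tau$ be an independent uniform index in $\{1,\dots,n\}$, and set
\[
U'=(\tau,\bB_1^{<\tau},\bO_2^{>\tau}),\quad
U''=(\tau,\bO_1^{<\tau},\bO_2^{>\tau}),\quad
V'=(V,U''),\quad
V''=(V,\tau,\bO_1^{<\tau},\bA_2^{>\tau}).
\]
Each variable in this list is obtained from any later one by dropping components or adding
independent interference. We may therefore include each in all later ones without changing
the conditional laws of $X=X_\tau$. Then $U'\to U''\to V'\to V''\to X$ and $\E X^2\le P$.
Telescoping the entropies $h(\bO^{\le t},\bO'^{>t})$ over $t$, as in \cite{CK}, gives
\begin{align*}
h(\bB_1)-h(\bO_2)&=n[h(B_1|U')-h(O_2|U')],\\
h(\bO_1)-h(\bO_2)&=n[h(O_1|U'')-h(O_2|U'')],\\
h(\bO_2|V)-h(\bO_1|V)&=n[h(O_2|V')-h(O_1|V')],\\
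h(\bA_2|V)-h(\bO_1|V)&=n[h(A_2|V'')-h(O_1|V'')].
\end{align*}

We now reduce the four auxiliary variables to two. Let $W'\to W''\to X$, let $O^-$ be a
degraded version of an output $O^+$, and let $O^0$ be any output. Put
$d_\pm(W)=h(O^\pm|W)-h(O^0|W)$. Then
\[
d_\pm(W')-d_\pm(W'')=I(W'';O^\pm|W')-I(W'';O^0|W'),
\]
and by data processing this is no larger for $-$ than for $+$. Take $W=W'$ if it is
nonnegative for $+$, and $W=W''$ otherwise. In both cases
\[
d_-(W)\ge d_-(W')\quad\text{and}\quad d_+(W)\ge d_+(W'').
\]
Apply this to $(U',U'')$ with $(O^-,O^+,O^0)=(B_1,O_1,O_2)$, obtaining $\bar U$. Apply it to
$(V',V'')$ with $(O^-,O^+,O^0)=(O_2,A_2,O_1)$, obtaining $\bar V$. Then
$\bar U\to\bar V\to X$, and \eqref{four} gives $\Phi\le n(\Sigma_1-\Sigma_2)$, where
\begin{align*}
\Sigma_1&=\min_{O\in\{B_1,O_1\}}[h(O|\bar U)+r(O)]-[h(O_1|\bar V)+r(O_1)],\\
\Sigma_2&=[h(O_2|\bar U)+r(O_2)]-\min_{O\in\{O_2,A_2\}}[h(O|\bar V)+r(O)].
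\end{align*}
Evaluate $\Gamma_j$ at $(\bar U,\bar V,X)$ and use \eqref{median}. If $O_1=A_1$, then
$\Sigma_1\le H_1(\bar U)-H_1(\bar V)=\Gamma_1$. If $O_1=B_1$, then
$\Sigma_1=I(\bar V;B_1|\bar U)\le\Gamma_1$. If $O_2=B_2$, then
$\Sigma_2\ge H_2(\bar U)-H_2(\bar V)=\Gamma_2$. If $O_2=A_2$, then
$\Sigma_2=I(\bar V;A_2|\bar U)\ge\Gamma_2$. Hence $\Phi\le nF(P)$, which completes the proof
of Theorem~\ref{th:main}.

\subsection{Proof of \eqref{goal} for Gaussian Codebooks}

Here $\bY_j^D$ has the form $\alpha_{j0}(\bX+\sqrt{t_{j,D}}\,\bZ)$, with
$t_{j,D}=(1+\sum_{k\notin D}\alpha_{jk}^2q_k)/\alpha_{j0}^2$. For $W=V$, and for trivial
$W=\emptyset$, put $f_W(t)=\frac1nh(\bX+\sqrt t\,\bZ|W)$. We use standard properties of Fisher
information \cite{DCT}. By de Bruijn's identity, $f_W'=J_W/2$, where $nJ_W(t)$ is the Fisher
information of $\bX+\sqrt t\,\bZ$ given $W$. Define $p_W(t)=1/J_W(t)-t$. The bound $J_V\le1/t$,
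convexity of Fisher information and the Cram\'er--Rao bound give
\[
0\le p_V(t)\le p_\emptyset(t)\le P .
\]
Stam's inequality, averaged over $W$, gives $J_W(t+u)\le\theta^2J_W(t)+(1-\theta)^2/u$ for all
$\theta\in[0,1]$. Optimizing $\theta$ shows that $p_W$ is nondecreasing. Integrating
$f_W'(t)=1/(2(t+p_W(t)))$ on either side of $t_0$, we obtain
\begin{equation}\label{tangent}
f_W(t)-f_W(t_0)\le\frac12\log\frac{t+p_W(t_0)}{t_0+p_W(t_0)}\qquad(t,t_0>0).
\end{equation}
This is the tangent form of Costa's concavity of entropy power \cite{Costa}.

Let $D_1$ attain $\bH_1(V)$, let $D_2$ attain $\bH_2$, and put $t_j=t_{j,D_j}$. If $t_1\ge t_2$,
then \eqref{between} and data processing give
$\Phi\le I(V;\bY_1^{D_1})-I(V;\bY_2^{D_2})\le0$. Otherwise put $N=p_V(t_1)$ and
$p=p_\emptyset(t_2)$, so that $0\le N\le p\le P$. Apply \eqref{tangent} with $W=\emptyset$ and
$t_0=t_2$ to each term of $\bH_1$. This gives
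\[
\frac{\bH_1-\bH_2}n\le\psi_1(p)-\tfrac12\log\bigl(\alpha_{20}^2(p+t_2)\bigr)-R(D_2)\le\psi(p).
\]
Applying it with $W=V$ and $t_0=t_1$ to each term of $\bH_2(V)$ gives
$\bH_2(V)-\bH_1(V)\le-n\psi(N)$ in the same way. Hence $\Phi\le nF_G(P)$, which completes the
proof of Theorem~\ref{th:gauss}.

\section{Optimizing Rates and Powers}\label{app:power}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:rate}]
By \eqref{median}, $\psi_j(P_1)-\psi_j(N)$ is the median $\Gamma_j$ of $I_j^-$, $T_j-R$ and
$I_j^+$, where $I_j^-\le I_j^+$ and
\begin{align*}
I_1^-&=\tfrac12\log\tfrac{1+P_1+bP_2}{1+N+bP_2},&
T_1&=\tfrac12\log\tfrac{1+P_1+bP_2}{1+N},&
I_1^+&=\tfrac12\log\tfrac{1+P_1}{1+N},\\
I_2^-&=\tfrac12\log\tfrac{1+aP_1+P_2}{1+aN+P_2},&
T_2&=\tfrac12\log\tfrac{1+aP_1+P_2}{1+aN},&
I_2^+&=\tfrac12\log\tfrac{1+aP_1}{1+aN}.
\end{align*}
Put $\omega(N)=\min\{T_1-T_2,\ I_1^+-I_2^-\}$. We claim that
\begin{equation}\label{overR}
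\sup_{R>0}(\Gamma_1-\Gamma_2)=\max\{I_1^--I_2^-,\ I_1^+-I_2^+,\ \omega(N)\}.
\end{equation}
If $\Gamma_1=I_1^-$, the difference is at most the first term. If $\Gamma_2=I_2^+$, it is at most
the second. Otherwise $\Gamma_1=\min\{T_1-R,I_1^+\}$ and $\Gamma_2=\max\{T_2-R,I_2^-\}$, and it is
at most the third. The choices $R\to\infty$, $R\to0$ and $R\to T_2-I_2^-$ give the reverse
inequality. At $N=0$ the positive part of \eqref{overR} is $R_T$, and at $N=P_1$ its value is zero.

Each of $I_1^--I_2^-$, $I_1^+-I_2^+$ and $I_1^+-I_2^-$ is monotone in $N$ and vanishes at $N=P_1$.
Its positive part is therefore largest at $N=0$. If $a\le1$, then $T_1-T_2$ is nonincreasing in
$N$. If $a\ge1+P_2$, then $\omega\le I_1^+-I_2^-\le0$. In both cases $R^\ast=R_T$.

Let $1<a<1+P_2$. Then $T_1-T_2$ is strictly increasing and $I_1^+-I_2^-$ is strictly decreasing.
Their difference has the sign of $N-N^\ast$, where $1+aN^\ast=(1+P_1)/b$. If $N^\ast\le0$, then
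$\omega$ is largest at $0$. If $N^\ast\ge P_1$, then $\omega\le\omega(P_1)\le0$. Again $R^\ast=R_T$.
The remaining case is \eqref{region}. There $\omega$ has the maximum
$\omega(N^\ast)>\max\{\omega(0),0\}$, which equals the expression in \eqref{new}. The other two terms
of \eqref{overR} are nonpositive, because $a>1$ and $ab>1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:limit}]
Comparing $\psi_1$ and $\psi_2$ term by term gives
\[
\tfrac12\log\min\{1,\gamma_{\min}\}\le\psi\le\tfrac12\log\max\{1,\gamma_{\max}\}.
\]
This proves the upper bound if $\gamma_{\max}\ge1$. If $\gamma_{\max}<1$, first multiply all gains of
the intended receiver by $\gamma_{\max}^{-1/2}$. This cannot lower $C_s$, and the bound for the new
channel is $\frac12\log(\gamma_{\max}/\gamma_{\min})$.

For the lower bound, let $\gamma_i=\gamma_{\max}$ and $\gamma_l=\gamma_{\min}$ with $i\ne l$. Set
$N=0$ and $q_k=0$ unless stated otherwise. If $\gamma_l<1$, let terminal $l$ supply noise of power
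$L$. For $l=0$ this means $N=L$. For $l\ge1$ it means $q_l=L$, with $R_l$ so large that $l$ is in no
minimizing set. Let $\nu_j=1+\alpha_{jl}^2L$, with $L=0$ if $\gamma_l\ge1$.

If $i=0$, then $\psi(N)=\frac12\log(\nu_1/\nu_2)$, and $\psi(p)\to\frac12\log\gamma_0$ as
$p\to\infty$. If $i\ge1$, take $q_i=q$, $R_i=\frac38\log q$ and $p=\sqrt q$. For large $q$, both
receivers attain the minimum \eqref{psi} with $i\in D$ at argument $N$, and with $i\notin D$ at
argument $p$. So again $\psi(N)=\frac12\log(\nu_1/\nu_2)$ and $\psi(p)\to\frac12\log\gamma_i$.
Finally let $L\to\infty$ if $\gamma_l<1$. For \eqref{limit}, put $\gamma_0=1/a$ and $\gamma_k=b$ for
$k\ge1$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}

\subsection{Random Codebooks Stay Below $\gf(P_1)$}

This part uses only $b\le1\le ab$. Let $\bar F=\sup_{Q,R}F$. By \eqref{median}, $\Gamma_2\ge0$ and
$\Gamma_1\le I(V;X+Z|U)$, so $\bar F\le\gf$. We show that $\gf-\bar F$ is bounded away from zero in
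a neighborhood of $P_1$. Since $\gf$ is strictly concave, $\bar F$ then lies everywhere below the
tangent of $\gf$ at $P_1$ lowered by some $2\delta>0$, and the claim follows.

Suppose not. Then there is a sequence of choices $(Q,R,U,V,X)$ with $\limsup\E X^2\le P_1$ and
$\Gamma_1-\Gamma_2\to\gf(P_1)$. Along it,
\begin{equation}\label{near}
h(X+Z|U)\to\tfrac12\log\bigl(2\pi e(1+P_1)\bigr),\qquad I(X;X+Z|V)\to0 .
\end{equation}

For a law $\mu$, let $\kappa(\mu)$ be the relative entropy of $\mu*\cN(0,1)$ from $\cN(0,1+P_1)$,
and let $W_2(\mu)$ be the quadratic Wasserstein distance from $\mu$ to $\cN(0,P_1)$. The maximum
entropy bound gives $\kappa\ge\frac12(x-1-\log x)$, where $x=(1+\int u^2\,d\mu(u))/(1+P_1)$. So
$W_2^2\le c(1+\kappa)$. If $\kappa\to0$, then the second moments converge to $P_1$, and by Pinsker's
inequality the characteristic functions converge to that of $\cN(0,P_1)$. Thus $W_2\to0$. It follows
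that for each $\varepsilon>0$ there is a $c_\varepsilon$ with $W_2^2\le\varepsilon+c_\varepsilon\kappa$.
Let $\mu_U$ be the law of $X$ given $U$. By \eqref{near}, $\E\kappa(\mu_U)\to0$, and hence
$\E W_2^2(\mu_U)\to0$. In particular, the variables $X^2$ are uniformly integrable.

Let $X,X'$ be i.i.d.\ given $V$. Mutual information is at least the cutoff rate \cite{Gallager}, so
$I(X;X+Z|V)\ge-\log\E e^{-(X-X')^2/8}$. By \eqref{near}, $X-X'\to0$ in probability. Uniform
integrability gives $\E\operatorname{Var}(X|V)\to0$.

We next use continuity of entropy in the manner of \cite{PW}. Let $Y,Y'$ have finite variance and
each contain an independent $\cN(0,1)$ component, and let $d^2=\E(Y-Y')^2$. The function
$\ell=-\log p_Y$ has $\ell''\le1$ and $\E\ell'(Y)^2\le1$. So
\[
h(Y')\le\E\ell(Y')\le h(Y)+d+d^2/2,
\]
and likewise with $Y,Y'$ interchanged. This estimate does not depend on $Q$. Apply it given $U$,
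coupling $X$ with a $\cN(0,P_1)$ variable, and given $V$, replacing $X$ by $\E[X|V]$. It shows that
$\Gamma_j$ differs by $o(1)$ from its value for constant $U$ and $V=X\sim\cN(0,P_1)$. That is, with
$\zeta(t)=\min\{h(S+\sqrt tZ),\ h(\sqrt tZ)+R\}$,
\[
\Gamma_1=\zeta(1/b+P_1/b)-\zeta(1/b)+o(1),\qquad\Gamma_2=\zeta(1+aP_1)-\zeta(1)+o(1).
\]
The function $\zeta$ is concave and nondecreasing, $1/b\ge1$, and $P_1/b\le aP_1$. Therefore
$\Gamma_1\le\Gamma_2+o(1)$, a contradiction.

\subsection{Lattice Codebooks Approach $\gf(P_1)$}

The scheme combines lattice jamming \cite{He} with Gaussian signaling on lattice cosets
\cite{Ling}. Let $n\ge2$, $\sigma^2=P_1/(1+P_1)$ and $v=(4\pi\sigma^2)^{n/2}$. By Siegel's theorem
\cite{Siegel}, the mean of $\sum_{\bx\in\Lambda\setminus\{0\}}f(\bx)$ over lattices of covolume $v$ is
$v^{-1}\int f$ for integrable $f\ge0$. So some such lattice $\Lambda$ has
\[
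\vartheta=\sum_{\bx\in\Lambda}e^{-\|\bx\|^2/(4\sigma^2)}\le2 .
\]
Fix a basis of $\Lambda$. Let $\bL\in\Lambda$ have independent coordinates in this basis, uniform on
$\{0,\dots,N_0-1\}$. The interferer sends $\sqrt a\,\bL$. Let $\bX\sim\cN(0,P_1I_n)$, and let $\bT$ be
its reduction modulo $\Lambda$ to the fundamental parallelepiped. By \eqref{ck} and Jensen's inequality,
$nC_s\ge I(\bX;\bY_1|\bT)-I(\bX;\bY_2|\bT)$.

For the intended receiver,
\[
I(\bX;\bY_1|\bT)\ge n\gf(P_1)-I(\bT;\bX+\bZ_1)-H(\bL|\bY_1).
\]
Given $\bX+\bZ_1$, the variable $\bT$ is a wrapped Gaussian of variance $\sigma^2$, whose density has
squared $L^2$ norm $\vartheta/v$. Its entropy is thus at least $\log(v/\vartheta)$, while
$h(\bT)\le\log v$. So $I(\bT;\bX+\bZ_1)\le\log2$. Next, $\bY_1$ is $\sqrt{ab}\,\bL$ plus white Gaussian
noise of variance $1+P_1$. By Jensen's inequality and the assumption on $ab$,
\[
H(\bL|\bY_1)\le2\E\log\sum_{\mathbf l}\sqrt{\frac{p(\bY_1|\mathbf l)}{p(\bY_1|\bL)}}
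\le2\log\sum_{\bx\in\Lambda}e^{-ab\|\bx\|^2/(8(1+P_1))}\le2\log2 .
\]

For the eavesdropper, let $x_t$ and $l_t$ be the integer coordinates of $\bX-\bT$ and $\bL$, and let
$e_t=\lfloor(x_t+l_t)/N_0\rfloor$. Then
\[
I(\bX;\bY_2|\bT)\le H(\bX-\bT+\bL)-n\log N_0\le\sum_tH(e_t).
\]
Since $\E|e_t|=\E|x_t|/N_0$, this tends to zero as $N_0\to\infty$. Thus, for each $n$, a codebook of
finite power gives $C_s\ge\gf(P_1)-3/n$. Taking $n\ge3/\delta$ completes the proof.

\section{Proof of Theorem~\ref{th:fourier}}\label{app:fourier}

Let $\cT=\{1,2,4,\dots,2^{\lceil\log_2(1+P_2)\rceil}\}$, and let $\phi_t$ be the density of
$\sqrt t\,\bZ$. Given $\xi$, put $t^\ast=1+n/\|\xi\|^2$ and let $t$ be the largest element of $\cT$ not
exceeding $t^\ast$. Then $(t-1)\|\xi\|^2\le n$. Either $t^\ast<2t$ or $t\ge P_2$, and in both cases
$I(t)\le I(t^\ast)+\frac n2\log2$. With $c_0=1+\frac12\log2$, definition \eqref{delta} gives
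\begin{equation}\label{majorant}
|\varphi(\xi)|^2e^{-2\|\xi\|^2}\le e^{n(\Delta+c_0)}\sum_{t\in\cT}e^{-I(t)}e^{-t\|\xi\|^2/2}.
\end{equation}
Let $\bX$ be independent of $\bX_2$, with law $\mu$ and finite second moment. Put
\[
\mathcal H(\bX)=h(\bX+\bX_2+\sqrt2\,\bZ),\qquad\ell_t=-\log(\mu*\phi_t),\qquad
\lambda(\bx)=\min_{t\in\cT}\{\ell_t(\bx)+I(t)\}\ge0 .
\]
We compare both $\mathcal H(\bX)$ and $\mathcal H(r\bX)$, for $r>0$, with $\E\lambda(\bX)$.

Let $w=\min\{e^{\lambda/2},w_0\}$ for a constant $w_0\ge1$. Let $p$ be the density of
$\bY=\bX+\bX_2+\sqrt2\,\bZ$, and let $f$ be the corresponding density when $\mu$ is replaced by the
measure $w\mu$. Then $f(\bY)=p(\bY)\E[w(\bX)|\bY]$, and Jensen's inequality gives
$\log\int f^2\ge2\E\log w(\bX)-\mathcal H(\bX)$. By Plancherel's theorem and \eqref{majorant},
\[
\int f^2\le e^{n(\Delta+c_0)}\sum_{t\in\cT}e^{-I(t)}
\iint\phi_t(\bx-\bx')w(\bx)w(\bx')\,d\mu(\bx)\,d\mu(\bx').
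\]
Since $2w(\bx)w(\bx')\le w(\bx)^2+w(\bx')^2$, each term of the sum is at most
$\int w^2e^{-I(t)-\ell_t}d\mu\le1$. Letting $w_0\to\infty$, we get
\begin{equation}\label{Hlow}
\mathcal H(\bX)\ge\E\lambda(\bX)-n(\Delta+c_0)-\log|\cT| .
\end{equation}

Now condition on the event $E_t$ that $t$ is the smallest minimizer in $\lambda(\bX)$. Put
$u=t\max\{2,r^2\}$. Adding noise and using data processing twice gives
\begin{align*}
h(r\bX+\bX_2+\sqrt2\,\bZ\mid E_t)&\le h(r\bX+\sqrt u\,\bZ\mid E_t)+I(t)\\
&\le h(\bX+\sqrt t\,\bZ\mid E_t)+\tfrac n2\log(u/t)+I(t).
\end{align*}
The last entropy is at most $\E[\ell_t(\bX+\sqrt t\,\bZ)|E_t]$. This is at most
$\E[\ell_t(\bX)|E_t]+n/2$, because the Hessian of $\ell_t$ is at most $t^{-1}I_n$. The conditioning
costs at most $\log|\cT|$. Together with \eqref{Hlow}, this yields
\begin{equation}\label{dilate}
\mathcal H(r\bX)-\mathcal H(\bX)\le
n\bigl(\Delta+c_0+\tfrac12+\tfrac12\log\max\{2,r^2\}\bigr)+2\log|\cT| .
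\end{equation}

Finally, put $\bY_1'=\bX/\sqrt b+\bX_2+\sqrt2\,\bZ$ and $\bY_2'=\sqrt a\,\bX+\bX_2+\sqrt2\,\bZ$. By data
processing and \eqref{noise},
\[
I(V;\bY_1)-I(V;\bY_2)\le\tfrac n2[\log(2b)]^+
+[h(\bY_1')-h(\bY_2')]+[h(\bY_2'|V)-h(\bY_1'|V)].
\]
Apply \eqref{dilate} to the first difference with $r^2=1/(ab)$, and to the second, given $V$, with
$r^2=ab$. The total is at most
\[
n\bigl(2\Delta+\tfrac12|\log(ab)|+\tfrac12[\log b]^++3+\tfrac52\log2\bigr)+4\log|\cT| .
\]
Since $3+\frac52\log2<5$ and $|\cT|\le2+\log_2(1+P_2)$, formula \eqref{ck} gives \eqref{fourier}.

\end{document}
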